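# Can harmless critical points be perturbed away?

Claude

*Autonomous unpublished manuscript*

### Generic almost regular DAEs and their canonical characteristic values

**Abstract.** A linear differential-algebraic equation can violate the rank conditions of regularity at some points and still be solvable. Such critical points are called harmless. We ask whether they disappear under arbitrarily small smooth perturbations that keep the degree of freedom and respect the rank bounds given by the canonical characteristic values. This is always possible if and only if $m-r>\theta_0>\dots>\theta_{\mu-2}$. Otherwise a generic DAE has finitely many critical points, each of which has an explicit normal form and survives all small perturbations of this kind. The proof rests on an approximation theorem: every solvable DAE with smooth coefficients is a limit of DAEs that have the same index and degree of freedom and can be transformed into standard canonical form.

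**Keywords:** Differential-Algebraic Equation, Almost Regularity, Harmless Critical Points, Standard Canonical Form, Structural Stability, Canonical Characteristic Values

**AMS Subject Classification:** 34A09, 34A30, 34D30, 15A21

## 1 Introduction

> *A critical point may do no harm and still refuse to leave.*

*Are harmless critical points an accident of the coefficients?* We consider linear differential-algebraic equations (DAEs)

$$Ex'+Fx=q,\qquad E,F:\mathcal I\to\mathbb R^{m\times m}.$$

Estévez Schwarz, Lamour and März [8] showed that thirteen notions of regularity coincide. All of them are governed by the index $\mu$ and the canonical characteristic values $r=\operatorname{rank}E$ and $\theta_0\ge\dots\ge\theta_{\mu-2}>0$. We collect these values in the nonincreasing vector

$$\ell=(\ell_1,\dots,\ell_\mu)=(m-r,\theta_0,\dots,\theta_{\mu-2})$$

and call it the *characteristic*. The degree of freedom is $d=m-\sum\ell_j$.

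The same authors single out the larger class of *almost regular* DAEs. These are solvable with constant $d$, but their characteristic may change at *harmless critical points*. Most decoupling procedures assume regularity. It is therefore natural to ask whether an almost regular DAE always has a regular one of the same kind arbitrarily close to it.

A direct general position argument does not answer this. A generic perturbation of $E$ changes $d$, and the admissible perturbations are subject to singular nonlinear differential equations. The standard canonical form (SCF) would provide freely variable entries. Campbell and Petzold [5] proved that it exists for solvable DAEs with analytic coefficients, but that it need not exist without analyticity; see also [2]. Campbell's general form [4] covers the smooth case, but it contains a block that is described only by its unique solvability.

We first close this gap by proving that the DAEs transformable into SCF are dense, even if the block sizes are prescribed. No assumption is made on the set of critical points. We then find the generic critical points and prove that they persist. Table 1 summarizes the outcome.

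| characteristic $\ell$ | generic almost regular DAE | regular DAEs are dense |
|---|---|---|
| strictly decreasing | regular | yes |
| $\ell_i=\ell_{i+1}$ for some $i$ | finitely many persistent critical points with normal form (5) | no |

*Table 1: Overview of the results. The precise statement is Theorem 7.1.*

Critical points of a fixed DAE are classified in [13, 15]. Perturbations of the leading coefficient of time-varying DAEs of index one are studied in [1], and regular DAEs are reduced to an SCF with constant nilpotent part in [9]. For constant pencils the closure relations between the canonical structures are classical [7]. We know of no earlier density or persistence result for harmless critical points.

Three ideas are borrowed from elsewhere. Our simple critical points are time-varying counterparts of the Kleinian singularities of nilpotent orbit closures, and the reductions in Section 5.2 imitate the row and column removal of Kraft and Procesi [11]. Lemma 4.4 is modeled on the connectedness of the varieties of flags studied by Spaltenstein [17]. The bookkeeping with moderate and negligible sequences goes back to Robinson [14] and Colombeau [6].

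Sections 2 and 3 fix the terms. Section 4 contains the approximation theorem, and Section 5 treats the simple critical points. After some examples in Section 6, the results are assembled in the main theorem in Section 7. An elementary lemma on sequences of functions is deferred to the appendix.

## 2 Conventions and quoted results

The interval $\mathcal I$ is compact, and all functions are real and of class $\mathcal C^\infty$. Convergence and density refer to the family of all $\mathcal C^k$ norms $\|\cdot\|_k$. We identify the pair $\{E,F\}$ with the operator $P=E\partial+F$, where $\partial=d/dt$. The pairs *equivalent* to $P$ are

$$LPK=(LEK)\partial+LFK+LEK'$$

with pointwise nonsingular $L$ and $K$.

The derivative arrays are defined by $(Px)_{[k]}=\mathcal E_{[k]}x'_{[k]}+\mathcal F_{[k]}x$, where $x_{[k]}=(x,x',\dots,x^{(k)})$. We put

$$c_k(t)=\dim\ker\mathcal E_{[k-1]}(t),\qquad S_{[k]}=\{z:\mathcal F_{[k]}z\in\operatorname{im}\mathcal E_{[k]}\}.$$

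A row $(Z_0,\dots,Z_{k-1})$ annihilates $\mathcal E_{[k-1]}(t)$ exactly if the operator $(\sum Z_j\partial^j)P$ has order zero at $t$. In particular $c_k\le c_{k+1}$.

A point is *regular* if the pair is regular near it, and *critical* otherwise. We use the following facts from [8, Sections 4.1, 6 and 8.2]; see also [4, 12].

**(F1)** An equivalence transformation multiplies $\mathcal E_{[k]}$ on both sides by nonsingular matrices built from $L$, $K$ and their derivatives. Hence the $c_k$ are invariants.

**(F2)** A regular pair with characteristic $\ell$ has $c_k=\ell_1+\dots+\ell_k$, where $\ell_j=0$ for $j>\mu$. If it has the form

$$\begin{bmatrix}I_{\ell_1}&0\\ *&\bar P\end{bmatrix},\tag{1}$$

then $\bar P$ is the result of the first step of the basic reduction. It is regular with characteristic $\bar\ell=(\ell_2,\dots,\ell_\mu)$.

**(F3)** The *almost regular* pairs are those with a differentiation index on $\mathcal I$, or equivalently the solvable ones. Their regular points are dense and have a common degree of freedom $d$. The index is the maximum of the indices at the regular points. An almost regular pair is regular exactly if all $c_k$ are constant.

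**(F4)** Let $k\ge1$. A pair is almost regular with degree of freedom $d$ and index at most $k$ if and only if, on all of $\mathcal I$,

$$c_k=m-d,\qquad[\mathcal E_{[k-1]}\ \ \mathcal F_{[k-1]}]\text{ has full row rank},\qquad S_{[k-1]}\cap\ker E=\{0\}.$$

In this case $S_{[k-1]}$ equals $S_{can}$, the $d$-dimensional space of values of the solutions of $Px=0$.

In [8], (F4) is stated for the smallest such $k$. It extends to larger $k$ because $S_{can}\subseteq S_{[k]}\subseteq S_{[k-1]}$, and solvability gives the full row rank and hence $\dim S_{[k-1]}=m-c_k$.

## 3 Basic terms

### 3.1 Classes of almost regular pairs and block forms

Fix integers $\ell_1\ge\dots\ge\ell_\mu\ge1$ with sum $a\le m$. Put $d=m-a$ and $s_k=\ell_1+\dots+\ell_k$, so that $s_k=a$ for $k\ge\mu$. The empty vector, $\mu=0$, is admitted as the trivial start of inductions.

**Definition 3.1.** The set $\mathcal X(\ell)$ consists of the pairs with $c_k(t)\ge s_k$ for all $k$ and $t$. The set $\mathcal A(\ell)$ consists of the almost regular pairs in $\mathcal X(\ell)$ with degree of freedom $d$.

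Thus in $\mathcal A(\ell)$ no derivative array has a larger rank than for a regular pair with characteristic $\ell$. These are closed conditions, so it suffices to check them on a dense set of points. All pairs in $\mathcal A(\ell)$ have index at most $\mu$.

We call $\ell$ *balanced* if $\ell_1-\ell_\mu\le1$. The balanced vector has the smallest partial sums among all nonincreasing vectors with sum $a$ and at most $\mu$ entries. For balanced $\ell$, therefore, $\mathcal A(\ell)$ is the set of all almost regular pairs with degree of freedom $d$ and index at most $\mu$.

**Definition 3.2.** Partition the equations and the unknowns into blocks of sizes $\ell_1,\dots,\ell_\mu,d$.

1. A pair is in *$\ell$-staircase form* if $E$ and $F$ are block lower triangular and the first $\mu$ diagonal blocks of $E$ vanish.
2. It is in *$\ell$-SCF* if, moreover, $E=\operatorname{diag}(N,I_d)$ and $F=\operatorname{diag}(I_a,\Omega)$. The blocks $N_{j+1,j}$ are called *secondary*.
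3. An *$\ell$-flag* of $P$ consists of smoothly varying subspaces $\mathbb R^m=V_0\supset\dots\supset V_\mu$ and $\mathbb R^m=W_0\supset\dots\supset W_\mu$ with the following properties for $1\le k\le\mu$. Both $V_k$ and $W_k$ have codimension $s_k$, one has $EV_{k-1}\subseteq W_k$, and $P$ maps functions with values in $V_k$ to functions with values in $W_k$.

Choosing adapted bases shows that $P$ has an $\ell$-flag exactly if it is equivalent to an $\ell$-staircase form. An $\ell$-SCF whose secondary blocks have full row rank is regular with characteristic $\ell$ [8, Section 4.1].

**Lemma 3.3.**

1. *$\mathcal A(\ell)$ is open in $\mathcal X(\ell)$.*
2. *A pair with an $\ell$-flag belongs to $\mathcal X(\ell)$.*
3. *A pair is equivalent to an $\ell$-SCF if and only if it has an $\ell$-flag and belongs to $\mathcal A(\ell)$. On the staircase forms in $\mathcal A(\ell)$, the passage to an SCF can be chosen as a continuous map that fixes every $\ell$-SCF.*

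*Proof.* (1) Near a member of $\mathcal A(\ell)$ we have $c_\mu\le a$, and hence $c_\mu=a$ within $\mathcal X(\ell)$. So the left nullspace of $\mathcal E_{[\mu-1]}$ varies continuously with the pair. The other two conditions in (F4) therefore persist.

(2) For $k\le\mu$, the first $s_k$ rows of a staircase form are $[N\partial+G\ \ 0]$. If $G$ is nonsingular near $t$, put

$$\Lambda=\sum_{j<k}(-G^{-1}N\partial)^jG^{-1}.$$

Then $[\Lambda\ \ 0]P=[I\ \ 0]$, which gives $s_k$ independent left null vectors of $\mathcal E_{[k-1]}(t)$. In general, replace $G$ by $G+\varepsilon I$ and let $\varepsilon\to0$.

(3) An $\ell$-SCF is solvable with degree of freedom $d$, so it lies in $\mathcal A(\ell)$. Conversely, let a staircase form lie in $\mathcal A(\ell)$. Solvability for all $q$ shows successively that $F_{11},\dots,F_{\mu\mu}$ are nonsingular. Hence $S_{can}\subseteq V_\mu$, with equality for reasons of dimension. By (F4) the last diagonal block of $E$ is nonsingular.

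A left multiplication now turns the first $a$ rows into $[N\partial+I\ \ 0]$ and the last diagonal block into $\partial+\Omega$. We clear the rest of the last block row for $j=\mu,\dots,1$ in turn. Adding a multiple of $x_j$ to the last unknown removes $x_j'$. Subtracting a multiple of block row $j$ then removes $x_j$ and changes only the terms $x_i'$ with $i<j$. All steps are continuous and are trivial for an SCF. ∎

### 3.2 Chain forms

A *chain* of length $p$ is the system of scalar equations

$$x_1=q_1,\qquad x_j-x_{j-1}'=q_j\quad(2\le j\le p).$$

Its first equation and its first unknown are both called its *head*. A *chain form* is a direct sum of chains, ordered by nonincreasing length, and an ODE $\partial+\Omega$. Up to signs and ordering, this is the strong SCF of [9]. It is regular with $c_k=\sum\min(p,k)$, the sum running over the chains. The zero rows of its leading coefficient are exactly the heads.

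**Lemma 3.4.** *Let $P$ be a chain form with $\nu$ chains, and let $U$ be a lower unitriangular $\nu\times\nu$ matrix function. There are $L_U,K_U$ with $L_UP=PK_U$ that both transform the vector of heads by $U$. Their entries, and those of their inverses, are polynomials in $U$ and its derivatives.*

*Proof.* It suffices to add $fz_1$ to the head of a chain $x$, where the chain $z$ is at least as long as $x$. Add $w_j=\sum_i\binom{j-1}{i}f^{(i)}z_{j-i}$ to $x_j$. For $j\ge2$,

$$w_j-w_{j-1}'=\sum_{i=0}^{j-2}\binom{j-2}{i}f^{(i)}\,(z_{j-i}-z_{j-i-1}').$$

This is a combination of equations of the chain $z$, and it defines $L_U$. ∎

Gaussian elimination, starting from the last column, writes an $\ell_1\times\nu$ matrix of full row rank as

$$G\,\Gamma\,U.\tag{2}$$

Here $G$ is nonsingular, $U$ is lower unitriangular, and $\Gamma$ consists of $\ell_1$ rows of the identity. We call the chains selected by $\Gamma$ the *pivot chains*. For a matrix function, every interval contains a subinterval on which $\Gamma$ is constant and $G,U$ are smooth.

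All these notions also make sense for matrices over a differential field of characteristic zero, and (F1) remains valid. The first assertion of the next lemma is an algebraic version of the reduction in [9].

**Lemma 3.5.** *Let $P$ be a pair over such a field, with $c_k\ge s_k$ for all $k$ and $c_{m+1}=a$. Then $P$ is equivalent to a chain form of total chain length $a$, and $P$ has an $\ell$-flag.*

*Proof.* If some $j+1$ equations of a pair contain only $j$ unknowns, then $c_k\ge k$ for all $k$. Since $a\le m$, no pair equivalent to $P$ has this defect. We show by induction on $m$ that this property alone yields a chain form.

The case of nonsingular $E$ is clear. Otherwise let the rows of $Z$ be a basis of the left nullspace of $E$. Then $ZP=ZF$ has full row rank, so $P$ is equivalent to

$$\begin{bmatrix}I&0\\A\partial+B&\bar P\end{bmatrix}.$$

The pair $\bar P$ inherits the property and may be taken in chain form. Adding multiples of the first block of unknowns to the other unknowns removes all rows of $A$ except those at the heads of $\bar P$. The remaining rows are independent by the choice of $Z$. A change of basis in the first block turns them into $[-I\ \ 0]$, and row operations remove $B$. The result is a chain form, and its total chain length is $c_{m+1}$.

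Now $s_k\le\sum\min(p,k)$ for all $k$, with equality for large $k$. By the Gale–Ryser theorem [16] there is a matrix of zeros and ones whose row sums are the chain lengths and whose column sums are $\ell_1,\dots,\ell_\mu$. Put the $j$-th equation and the $j$-th unknown of each chain into the block indicated by the $j$-th one in its row. This gives an $\ell$-staircase form. ∎

## 4 Approximation by pairs with a flag

**Theorem 4.1.** *Let the pair $P$ satisfy*

$$s_k\le c_k(t)\le a\qquad\text{for all }k\ge1,\ t\in\mathcal I.\tag{3}$$

*Then every neighborhood of $P$ contains a pair with an $\ell$-flag on all of $\mathcal I$. If $\ell$-flags of $P$ are prescribed near the two end points, then the pair and the flags can be left unchanged near these points.*

Every member of $\mathcal A(\ell)$ satisfies (3). For the proof we may take $\mathcal I=[0,1]$. We approximate $P$ on intervals of length $2/n$ by pairs with a flag, with an error smaller than every power of $1/n$. Neighboring approximations may have quite different flags, and we join them by passing through a chain form.

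### 4.1 Moderate and negligible sequences

Let $n$ run through an infinite set of integers. To avoid repeated extraction of subsequences, we fix a free ultrafilter on this set. Each estimate is required only for *almost all* $n$, that is, on a member of the ultrafilter.

Let $J_n\subset\mathcal I$ be compact intervals with $n^{-C}\le|J_n|\le2/n$ for some $C$. *Shrinking* means passing to subintervals of the same kind. A sequence $f=(f_n)$ of functions on $J_n$ is

- *bounded* if $\|f_n\|_k=O(1)$ for each $k$;
- *moderate* if for each $k$ there is a $C$ with $\|f_n\|_k\le n^C$;
- *negligible* if $\|f_n\|_k\le n^{-C}$ for all $k$ and $C$;
- *invertible* if it is moderate and has a moderate pointwise inverse.

We write $f\equiv g$ if $f-g$ is negligible. By Lemma A.1, the bounded scalar sequences modulo the negligible ones form an integral domain. Its field of fractions $\mathbb F$ is a formally real differential field. Finitely many elements of $\mathbb F$ become moderate after shrinking, and identities between them then become congruences.

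The restrictions of $P$ to the $J_n$ define a pair over $\mathbb F$. Minors of the derivative arrays that vanish on $\mathcal I$ vanish in $\mathbb F$. By (3), the sum of the squares of the minors of order $(m+1)m-a$ of $\mathcal E_{[m]}$ has a positive lower bound on $\mathcal I$. Hence Lemma 3.5 applies to $P$ over $\mathbb F$.

### 4.2 Local models

Divide an interval $J\subset\mathcal I$ of length $2/n$ into $2n$ *cells* of length $n^{-2}$. A *model of order $M$* on $J$ consists of a pair $Q$ and orthogonal matrix functions $L,K$ on $J$ such that

- $LQK$ is in $\ell$-staircase form;
- $\|Q-P\|_M\le n^{-M}$ on $J$;
- on all but at most $n/4$ cells, $|L^{(j)}|+|K^{(j)}|\le n^{j+1}$ for $0\le j\le M$.

The cells on which the last estimate holds are called *good*.

**Lemma 4.2.** *Let $P$ satisfy (3) and let $M$ be given. For all sufficiently large $n$, every interval of length $2/n$ carries a model of order $M$.*

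*Proof.* Otherwise choose, for infinitely many $n$, an interval $J_n$ without such a model. Over the associated field $\mathbb F$, the pair $P$ has an $\ell$-flag. Since $\mathbb F$ is formally real, there are orthoprojectors $\Pi_k$ onto $V_k$ and $\Psi_k$ onto $W_k$ with entries in $\mathbb F$. They satisfy

$$(I-\Psi_k)E\,\Pi_{k-1}=0,\qquad(I-\Psi_k)(F\Pi_k+E\Pi_k')=0.\tag{4}$$

*The projectors are moderate on all of $J_n$.* Write the tuple of all projectors as $A/b$, with bounded $A$ and a bounded scalar $b$. By Lemma A.1(3) we can cancel a common factor and assume $|(A_n,b_n)|\ge n^{-C}$ throughout $J_n$. In the Euclidean norm we have $|A|^2\equiv\rho b^2$, where $\rho$ is the sum of the ranks of the projectors. Hence $b$ is invertible without shrinking. So $A/b$ is moderate, and its values are uniformly bounded.

*Construction of the model.* The real tuples of nested orthoprojectors of the given ranks form a compact algebraic manifold. The sequence $A/b$ satisfies its defining equations up to negligible errors. By the Łojasiewicz inequality [3, Section 2.6], its distance from the manifold is smaller than every power of $1/n$. By Lemma A.1(1), the nearest point projection onto the manifold changes $A/b$ only negligibly. We thus obtain true orthoprojectors for which (4) holds as a congruence.

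Let $\pi_j$ run through $\Pi_0-\Pi_1,\dots,\Pi_{\mu-1}-\Pi_\mu,\Pi_\mu$. Kato's equation $K'=(\sum\pi_j'\pi_j)K$ [10, Section II.4] transports an adapted orthonormal basis along $J_n$. Its solution is orthogonal, and differentiating the equation shows that it is moderate. We construct $L^*$ from the $\Psi_k$ in the same way.

By (4), the entries of $LPK$ that violate the staircase form are negligible. Deleting them gives a staircase form $T$, and $Q=L^*TK^*$ satisfies $Q\equiv P$.

*Most cells are good.* Rescale $J_n$ to $[0,1]$ and divide $(A_n,b_n)$ by its maximum norm. By Lemma A.1(5) the result converges, with all derivatives, to a nonzero polynomial $(A_\infty,b_\infty)$. Since $|A_\infty|^2=\rho b_\infty^2$, we have $b_\infty\ne0$.

Remove neighborhoods of the finitely many zeros of $b_\infty$, of total length $1/10$. On the rest, each derivative of the rescaled projectors is bounded, and so is each derivative of the rescaled $L$ and $K$. In the original variable this means $|L^{(j)}|+|K^{(j)}|=O(n^j)$ outside $n/5+O(1)$ cells. We have found a model for almost all $n$, a contradiction. ∎

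### 4.3 Flags of chain forms

The first of the next two lemmas turns an approximate flag of a chain form into an exact one. The second joins two exact flags.

**Lemma 4.3.** *Let $P^0$ be a sequence of chain forms with fixed chain lengths and moderate $\Omega$. Let $L,K$ be invertible sequences such that $LP^0K$ is congruent to an $\ell$-staircase form. Then, after shrinking, negligible changes of $L$ and $K$ make $LP^0K$ an exact $\ell$-staircase form.*

*Proof.* We use induction on $\mu$. Put $H=K^{-1}$, and let $L_1,H_1$ be the first block rows of $L,H$. Then $L_1P^0\equiv F_{11}H_1$, where $F_{11}$ is the first block of the staircase form. In particular $L_1E^0\equiv0$, so the entries of $L_1$ outside the head columns are negligible.

Perform the elimination (2) on the head columns. At each step use Lemma A.1(2), either to discard a negligible entry or to make a pivot invertible. Every row receives a pivot, because $L$ is invertible. So the head part of $L_1$ is congruent to $G\Gamma U$ with invertible $G,U$.

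Replace $L$ by $LL_U^{-1}$ and $H$ by $HK_U^{-1}$, with the matrices of Lemma 3.4. This preserves $LP^0H^{-1}$ and achieves $U=I$. After moving the heads of the pivot chains to the front, $P^0$ has the form (1) with a chain form $\bar P$, and

$$L_1\equiv[G\ \ 0]\equiv F_{11}H_1.$$

Thus $F_{11}$ is invertible, and the upper right blocks of $L$ and $H$ are negligible. We set them to zero.

Now the first block row of $LP^0H^{-1}$ has exactly the required form. The lower right block is $\bar L\bar P\bar H^{-1}$, where $\bar L,\bar H$ are the lower right blocks of $L,H$. It is congruent to an $\bar\ell$-staircase form, and the induction hypothesis applies. ∎

**Lemma 4.4.** *If Theorem 4.1 holds for $\bar\ell$, then it holds for $\ell$ and for every chain form $P$ that satisfies (3) and has prescribed flags near the end points.*

*Proof.* Let $Z$ be an $\ell_1\times m$ matrix function of full row rank that is supported in the head columns. Then $ZP=Z$. If $L$ is nonsingular with first block row $Z$, then

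$$LPL^{-1}=\begin{bmatrix}I&0\\B&P_Z\end{bmatrix}$$

with an operator $B$ of order at most one. The $\bar\ell$-flags of $P_Z$ correspond to the $\ell$-flags of $P$ with $V_1=W_1=\ker Z$. Every $\ell$-flag arises in this way. Indeed, writing $W_1=\ker Z$ gives $ZE=0$, hence $ZP=Z$ and $V_1=\ker Z$.

It suffices to extend the prescribed row spaces of $Z$ over the whole interval so that $P_Z$ satisfies (3) for $\bar\ell$. We can then replace $P_Z$ by the approximation given by the hypothesis.

The upper bound in (3) holds for every $Z$. If a row operator $\Lambda$ of order less than $k$ makes $\Lambda P_Z$ of order zero at $t$, then $[-\Lambda B\ \ \Lambda]$ does the same for $LPL^{-1}$. Adding the rows $[I\ \ 0]$ gives

$$\ell_1+c_k(P_Z)\le c_{k+1}(P)\le a.$$

For the lower bound, consider an interval on which the head part of $Z$ has the form (2) with constant $\Gamma$. By Lemma 3.4, $P_Z$ is there equivalent to the chain form in which each pivot chain is shortened by one. Call a set of $\ell_1$ chains *admissible* if this shortened form lies in $\mathcal X(\bar\ell)$. Shortening a chain of length $p$ lowers $c_k$ by one if $p\le k$, and leaves it unchanged otherwise. So an admissible set stays admissible if one of its chains is exchanged for an earlier chain, which is at least as long.

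Choose such an interval inside the region where the left flag is prescribed. Its pivot set is admissible by Lemma 3.3(2). Within this interval we deform $U$ to $I$, so that the row space becomes a coordinate subspace.

If the pivot set contains a chain $j$ but not an earlier chain $i$, we continue by rotating the row $e_j^*$ into $e_i^*$. The pivot set is unchanged during the rotation and undergoes the exchange at its end. After finitely many rotations we reach the first $\ell_1$ chains.

We do the same from the right end and join the two paths. All pieces can be parametrized so that the whole path is smooth. The lower bounds in (3) then hold for $P_Z$ on a dense set, and hence everywhere. ∎

### 4.4 Proof of Theorem 4.1

We use induction on $\mu$, so that Lemma 4.4 is available. Fix $k$ and $\varepsilon>0$.

By Lemma 4.2 there are orders $M(n)\to\infty$ such that, for large $n$, each interval $[j/n,(j+2)/n]$ with $0\le j\le n-2$ carries a model of order $M(n)$. If flags are prescribed, we use $P$ itself with these flags on the first and the last interval. These are models too, provided $M(n)$ grows slowly enough.

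Two neighboring intervals have $n$ cells in common, so one of these cells is good for both models $Q$ and $\tilde Q$. We claim that for large $n$ every such cell carries a pair $R$ with an $\ell$-flag such that

- $\|R-P\|_k\le\varepsilon$;
- $R$ and its flag agree with $Q$ and its flag near the left end of the cell, and with $\tilde Q$ and its flag near the right end.

The theorem follows by using the pairs $R$ on the chosen cells and the models between them.

Suppose the claim fails for infinitely many $n$, and let $J_n$ be the offending cells. On these cells $Q\equiv P\equiv\tilde Q$, and the transformations of both models are invertible sequences. By Lemma 3.5, $P$ is equivalent over $\mathbb F$ to a chain form. After shrinking, and after applying one invertible equivalence transformation to all pairs, we may therefore assume

$$Q\equiv P^0\equiv\tilde Q,$$

where $P^0$ is a chain form with moderate $\Omega$ that satisfies (3).

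Let $T=LQK$ be the staircase form of the first model. After a further shrinking, Lemma 4.3 gives $L^0\equiv L$ and $K^0\equiv K$ such that $T^0=L^0P^0K^0$ is a staircase form. Clearly $T^0\equiv T$. We treat $\tilde Q$ likewise and divide the final interval into three equal parts.

On the first part choose a moderate function $\chi$ that equals $0$ near the left end and $1$ near the right end. Put $L_\chi=L+\chi(L^0-L)$, and define $K_\chi$ and $T_\chi$ in the same way. Then $L_\chi^{-1}T_\chi K_\chi^{-1}$ has an $\ell$-flag, is congruent to $P^0$, and leads from $Q$ to $P^0$. On the third part we pass from $P^0$ to $\tilde Q$ in the same manner.

On the middle part we now have the chain form $P^0$ with flags prescribed near both ends. Lemma 4.4 joins them, for each $n$ separately, by a perturbation as small as we like. Transforming back, and using $Q$ and $\tilde Q$ on the rest of the cell, we obtain $R$ for almost all $n$. This contradiction proves the claim. ∎

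## 5 Simple critical points

### 5.1 A normal form

Suppose that $\ell_i=\ell_{i+1}$ for some $i<\mu$. Let $0\le\beta<i<\alpha\le\mu$ describe the maximal run of equal entries

$$\ell_{\beta+1}=\dots=\ell_\alpha.$$

A chain form with characteristic $\ell$ then contains a chain $x$ of length $\alpha$ and, if $\beta\ge1$, a chain $z$ of length $\beta$. It contains no chain whose length lies strictly between $\beta$ and $\alpha$. We replace the single equation $x_{i+1}-x_i'=q_{i+1}$ by

$$x_{i+1}-(t-t_*)\,x_i'-\sum_{\beta<j<i}\gamma_jx_j'-z_\beta'=q_{i+1}.\tag{5}$$

The $\gamma_j$ are real constants, and the term $z_\beta'$ is absent if $\beta=0$. We call the resulting pair a *normal form*, and (5) its *exceptional equation*.

**Definition 5.1.** An interior point $t_*$ of $\mathcal I$ is a *simple critical point of level $i$* if, near $t_*$, the pair is equivalent to such a normal form.

Collecting the $j$-th members of all chains in block $j$ puts a normal form into $\ell$-SCF. It is regular with characteristic $\ell$ for $t\ne t_*$. The first $\beta$ steps of the basic reduction are well defined and delete the first $\beta$ blocks. The leading coefficient of the remaining pair loses rank at $t_*$, so this point is indeed critical.

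The level is well defined. Away from $t_*$ the $\ell$-flag is the one produced by the basic reduction, so by continuity it is unique. The level is the number of the secondary block that becomes singular.

**Lemma 5.2.** *Let $P$ be in $\ell$-SCF, and let the following hold at an interior point $t_*$.*

- **(S1)** *The secondary blocks $N_{j+1,j}$ with $j\ne i$ have full row rank. The block $N_{i+1,i}$ is square, and its determinant has a simple zero.*
- **(S2)** *If $\alpha<\mu$, the product $N_{\alpha+1,\alpha}\cdots N_{i+1,i}$ has full row rank.*
- **(S3)** *If $\beta\ge1$, the submatrix of $N$ with block rows $\beta+1,\dots,i+1$ and block columns $\beta,\dots,i$ has full row rank.*

*Then $t_*$ is a simple critical point of level $i$. Conversely, every normal form satisfies (S1)–(S3).*

*Proof.* The converse is read off from (5). For the direct assertion let $t_*=0$ and work near this point.

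A block lower triangular equivalence between two SCFs replaces $N_{j+1,j}$ by $K_{j+1,j+1}^{-1}N_{j+1,j}K_{jj}$. It multiplies the submatrix in (S3) by nonsingular matrices. So it preserves all three conditions. The first two steps below are of this type.

*Step 1: the secondary blocks.* For $j=\mu-1,\dots,i+1$ choose coordinates in block $j$ so that $N_{j+1,j}=[-I\ \ 0]$. By (S2), the left null vector $y$ of $N_{i+1,i}(0)$ is not a combination of the first $\ell_{\alpha+1}$ unit rows. Apply in each of the blocks $i+1,\dots,\alpha$ the same constant change of coordinates, keeping the first $\ell_{\alpha+1}$ coordinates and making $y$ the last one. This preserves the secondary blocks already normalized.

The last row of $N_{i+1,i}$ is now divisible by $t$, and by (S1) this division gives a nonsingular matrix. A change of coordinates in block $i$ therefore achieves

$$N_{i+1,i}=-\operatorname{diag}(1,\dots,1,t).$$

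For $j=i-1,\dots,1$ we again achieve $N_{j+1,j}=[-I\ \ 0]$. The secondary blocks now organize the unknowns into chains. The entry $-t$ belongs to a chain $x$ of length $\alpha$, and we call its row exceptional.

*Step 2: the other blocks.* We treat the block columns $j=\mu-2,\dots,1$ in turn. Adding multiples of the unknowns of block $j$ to later unknowns adds arbitrary combinations of later columns of $N$ to block column $j$. Restoring the identity in $F$ by means of block row $j$ affects only nonsecondary blocks of $N$ in earlier columns.

Each nonexceptional row in a block $k\ge j+2$ has an entry $-1$ in block column $k-1$. The column of this entry has already been treated, so any other nonzero entry in it lies in the exceptional row. We can therefore remove all nonsecondary entries of block column $j$ outside the exceptional row. If $j<i$, the column containing $-t$ reduces the remaining entries to constants.

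The pair is now a chain form except for one equation. This equation has the left side $x_{i+1}-tx_i'-\sum\gamma_{w,j}w_j'$, where $w$ runs through the chains, $j<i$, and the $\gamma_{w,j}$ are constants. If $\beta\ge1$, condition (S3) says that $\gamma_{z,\beta}\ne0$ for some chain $z$ of length $\beta$.

*Step 3: the exceptional equation.* Consider a term with $j>\beta$ and $w\ne x$. The chain $w$ has length at least $\alpha$. Introduce the new unknowns

$$x_{i+1+k}-\gamma_{w,j}\,w_{j+1+k},\qquad0\le k<\alpha-i,$$

and combine the equations in the same way. This removes the term and changes nothing else.

If $\beta\ge1$, finally replace the chain $z$ by

$$\tilde z_k=\sum_w\sum_{j\le\beta}\gamma_{w,j}\,w_{j-\beta+k},\qquad1\le k\le\beta,$$

where members with nonpositive subscripts are zero. This substitution is invertible because $\gamma_{z,\beta}\ne0$. The corresponding combinations of the equations show that $\tilde z$ is again a chain. All terms with $j\le\beta$ merge into $\tilde z_\beta'$, and we have reached (5). ∎

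### 5.2 Persistence

The sign change in (S1) does not by itself make a critical point persist. The flags of nearby pairs need not be close to the given flag, as Example 6.3 will show. We first treat the case of a single chain.

**Lemma 5.3.** *Let $\ell=(1,\dots,1)$ have $\alpha\ge2$ entries. Let $P$ be the direct sum of the chain $x$, modified by (5) with $\beta=0$, and a pair with nonsingular leading coefficient. Then every pair in $\mathcal A(\ell)$ sufficiently close to $P$ has a point at which $c_1\ge2$.*

*Proof.* Let $t_*=0$. Suppose that $P_n\to P$ in $\mathcal A(\ell)$ with $c_1(P_n)=1$ everywhere. This condition is open in $\mathcal A(\ell)$. By Theorem 4.1 and Lemma 3.3 we may assume that each $P_n$ is equivalent to an $\ell$-SCF. We have no bounds for the transformations.

Since $c_\alpha=\alpha$ throughout $\mathcal A(\ell)$, the left nullspaces of $\mathcal E_{[\alpha-1]}$ converge. We write their bases as $\alpha\times m$ operators of order less than $\alpha$. For $P$ we choose $[Y\ \ 0]$, where $Y$ is the inverse of the modified chain. For $P_n$ we choose bases $[Y_n\ \ *]$ converging to it.

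We attach three scalar functions to $Y_n$:

- $\omega_n$ is the coefficient of $\partial^{\alpha-1}$ in the entry $(\alpha,1)$;
- $\Delta_n=\det[v_0,\dots,v_{\alpha-1}]$, where the first column is written as $\sum v_j\partial^j$;
- $\tilde\Delta_n$ is the determinant of the rows $w_0,\dots,w_{\alpha-1}$, where the last row is written as $\sum\partial^j\circ w_j$.

They converge, with all derivatives, to the corresponding functions for $Y$.

Fix $n$, let $LP_nK$ be in SCF, and put $\varphi_j=-N_{j+1,j}$. The rows of $[(I+N\partial)^{-1}\ \ 0]L$ form another basis of the left nullspace. Hence

$$Y_n=G\,(I+N\partial)^{-1}H,$$

where $G$ is a smooth matrix function and $H$ is the leading $\alpha\times\alpha$ block of $L$.

The operator $(I+N\partial)^{-1}$ is lower triangular. Its entry $(j,k)$ has order at most $j-k$, and the coefficient of $\partial^{j-k}$ is $\varphi_k\cdots\varphi_{j-1}$. With $\xi=H_{11}$ and $\eta=G_{\alpha\alpha}$, evaluating triangular determinants gives

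$$\omega_n=\xi\eta\prod_j\varphi_j,\qquad\Delta_n=\xi^\alpha\det G\prod_j\varphi_j^{\alpha-j},\qquad\tilde\Delta_n=\pm\eta^\alpha\det H\prod_j\varphi_j^{\,j}.$$

The same computation for $P$ shows that the limits are $t$, $t^{\alpha-i}$ and $\pm t^i$.

For large $n$, the function $\omega_n$ therefore has a zero $\tau$. Moreover, $\Delta_n^{(\alpha-i)}$ and $\tilde\Delta_n^{(i)}$ have no zeros. Since $0<i<\alpha$, neither $\Delta_n$ nor $\tilde\Delta_n$ vanishes to order $\alpha$ anywhere. Thus $\xi(\tau)\eta(\tau)\ne0$, and some $\varphi_j$ vanishes at $\tau$. But then $\operatorname{rank}N(\tau)\le\alpha-2$, which contradicts $c_1=1$. ∎

**Proposition 5.4.** *Let $P$ be a normal form of level $i$ on a compact interval with $t_*$ in its interior. Every pair in $\mathcal A(\ell)$ sufficiently close to $P$ has exactly one critical point. This point is simple of level $i$ and close to $t_*$. At all other points the characteristic is $\ell$.*

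*Proof.* We prove the following assertion by induction on $\mu$.

> Let $P$ be a normal form or a chain form with characteristic $\ell$, written in $\ell$-SCF, and let $P_n\to P$ in $\mathcal A(\ell)$. Then there are $L_n,K_n\to I$ such that $L_nP_nK_n$ is in $\ell$-staircase form for large $n$.

This suffices. By Lemma 3.3(3) it yields SCFs of the $P_n$ that converge to $P$. For large $n$, their secondary block number $i$ is singular at exactly one point, and the other secondary blocks have full row rank everywhere. Conditions (S1)–(S3) hold at that point, so Lemma 5.2 applies.

*Reduction to the first block row.* We shall find $\ell_1\times m$ matrix functions with

$$Z_nE_n=0,\qquad Z_n\to[I\ \ 0],\tag{6}$$

and show that $c_1(P_n)=\ell_1$ except at one point at most.

Granting this, replace the first block row of the identity by $Z_n$ to get $L_n$, and by $Z_nF_n$ to get $K_n^{-1}$. Then $L_nP_nK_n$ has the form (1), with a lower right block $\bar P_n\to\bar P$. The pair $\bar P$ arises from $P$ by deleting all heads. It is again a normal form or a chain form, now for $\bar\ell$.

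By (F2) and (F3), $c_k(\bar P_n)=c_{k+1}(P_n)-\ell_1$ on a dense set. So $\bar P_n$ lies in $\mathcal X(\bar\ell)$, and by Lemma 3.3(1) it lies in $\mathcal A(\bar\ell)$ for large $n$. The induction hypothesis then completes the staircase form.

If $P$ is a chain form or $\beta\ge1$, then $c_1(P)=\ell_1$ everywhere. The same follows for $P_n$, and $Z_n=[I\ \ 0](I-E_nE_n^+)$ satisfies (6). It remains to treat a normal form with $\beta=0$. Put $l=\ell_1=\dots=\ell_\alpha$.

*The rank of $E_n$ drops somewhere for large $n$.* Suppose instead that $c_1(P_n)=l$ everywhere, along a subsequence. Besides $x$ there are $l-1$ chains, and they are not coupled to $x$. Let the columns of $A$ be the unit vectors of their heads, and let the columns of $B$ be the unit vectors of their last unknowns. Adding $AB^*\partial$ makes the leading coefficient of each of these chains nonsingular. So $P+AB^*\partial$ is a pair as in Lemma 5.3.

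The $l\times(l-1)$ matrices of deficient rank have codimension at least two. By Sard's theorem we can therefore choose constant matrices $A_n\to A$ and $B_n\to B$ such that, for all $t$,

- the columns of $A_n$ are independent modulo $\operatorname{im}E_n(t)$;
- $B_n^*$ has rank $l-1$ on $\ker E_n(t)$.

Then $\ker(E_n+A_nB_n^*)=\ker E_n\cap\ker B_n^*$ has dimension one everywhere.

On the other hand, adding $A_nB_n^*\partial$ changes $\mathcal E_{[k-1]}$ by a matrix of rank at most $k(l-1)$. Hence

$$c_k(P_n+A_nB_n^*\partial)\ge kl-k(l-1)=k,\qquad k\le\alpha.$$

By Lemma 3.3(1), these pairs lie for large $n$ in the class considered in Lemma 5.3. They converge to $P+AB^*\partial$, which contradicts that lemma.

*Construction of $Z_n$.* Delete from $E$ the rows of the heads and the exceptional row. Also delete the columns of the last chain members and the column of $x_i$. The remaining square submatrix is nonsingular, and so is the corresponding submatrix of $E_n$ for large $n$.

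Let $D_n$ be its Schur complement in $E_n$. It has size $l+1$ and rank at most one, since $c_1\ge l$. It converges to $(t-t_*)D$, where $D$ has a single nonzero entry, lying in the exceptional row.

We have just shown that $D_n(\tau_n)=0$ for some $\tau_n$. Consequently

$$\frac{D_n(t)}{t-\tau_n}=\int_0^1D_n'\bigl(\tau_n+s(t-\tau_n)\bigr)\,ds\longrightarrow D.$$

For large $n$ this quotient has rank exactly one everywhere. So $c_1(P_n)=l$ for $t\ne\tau_n$. The left nullspace of the quotient has a smooth basis converging to the unit rows of the heads. Extending these rows to left null vectors of $E_n$ by the Schur complement formula gives (6). ∎

## 6 Some illustrative examples

**Example 6.1 (an additional equation helps).** The DAE

$$x_1=q_1,\qquad x_2-tx_1'=q_2$$

is a normal form for $\ell=(1,1)$, so its critical point persists. Now append the equation $z=q_3$. The enlarged DAE belongs to $\mathcal A(2,1)$. Changing the second equation to $x_2-tx_1'-\varepsilon z'=q_2$ makes it regular with index two for every $\varepsilon\ne0$.

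**Example 6.2 (constant rank of $E$).** The first example in [8, Section 7.2] has harmless critical points although $\operatorname{rank}E$ is constant. It reads

$$x_2'+fx_3'+x_1=q_1,\quad gx_4'+x_2=q_2,\quad x_4'+x_3=q_3,\quad x_4=q_4.$$

With $z=x_2-gx_3$ it becomes

$$x_4=q_4,\quad z=q_2-gq_3,\quad x_3+x_4'=q_3,\quad x_1+(f+g)x_3'-g'x_4'+z'=q_1-g'q_3.$$

This is a $(2,1,1)$-SCF. By Lemma 5.2, each simple interior zero of $f+g$ is a simple critical point of level two. The phenomenon is thus structurally stable among the DAEs with $m=4$, $d=0$ and index three. In general, $\operatorname{rank}E$ stays constant at a simple critical point of level $i$ exactly if $\ell_i<\ell_1$.

**Example 6.3 (two persistent points annihilate).** On $[-1,1]$ consider

$$x_1+\varepsilon x_2'=q_1,\qquad x_2+(tx_1-\varepsilon x_3)'=q_2,\qquad x_3+(t-\delta)x_2'=q_3,$$

with $\varepsilon\delta=0$ and $|\delta|<1$. For $\varepsilon=0$ and $\delta\ne0$ there are simple critical points of levels one and two, at $0$ and at $\delta$. For $\delta=0$ and $\varepsilon\ne0$, the unknown $y=tx_1-\varepsilon x_3$ leads to

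$$y=tq_1-\varepsilon q_3,\qquad x_2+y'=q_2,\qquad x_1+\varepsilon x_2'=q_1,$$

which is regular with index three. So the critical point of the DAE with $\varepsilon=\delta=0$ is removable, although both secondary entries change sign there. No small perturbation that keeps the triangular form removes it.

## 7 Main theorem and further comments

Let $\mathcal S(\ell)$ be the set of pairs in $\mathcal A(\ell)$ that are regular with characteristic $\ell$ except at finitely many simple critical points.

**Theorem 7.1 (Main Theorem).** *Let $\mathcal I$ be compact, and let $\ell=(m-r,\theta_0,\dots,\theta_{\mu-2})$ be any characteristic.*

**Part A (Approximation).** *The pairs equivalent to an $\ell$-SCF on all of $\mathcal I$ are dense in $\mathcal A(\ell)$. So are those among them that have polynomial coefficients.*

**Part B (Generic structure).** *The set $\mathcal S(\ell)$ is open and dense in $\mathcal A(\ell)$. On $\mathcal S(\ell)$, the number of critical points and the sequence of their levels are locally constant.*

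**Part C (Removability).** *The regular pairs in $\mathcal A(\ell)$ are dense in $\mathcal A(\ell)$ if and only if*

$$m-r>\theta_0>\theta_1>\dots>\theta_{\mu-2}.\tag{7}$$

*In that case those with characteristic $\ell$ are already dense.*

*Proof.* **Part A.** Theorem 4.1 approximates a given member of $\mathcal A(\ell)$ by pairs with an $\ell$-flag. By Lemma 3.3, sufficiently close approximations lie in $\mathcal A(\ell)$ and have the form $LTK$ with an $\ell$-SCF $T$. Approximating $L$, $K$, $\Omega$ and the free blocks of $N$ by polynomials gives the second assertion.

**Part B.** For the density, Part A allows us to start from an $\ell$-SCF. In the vector space of strictly block lower triangular matrices, consider the set on which at least one of the following occurs:

- a nonsquare secondary block has deficient rank;
- a square secondary block has corank at least two;
- two square secondary blocks are singular;
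- a square block $N_{i+1,i}$ is singular, and (S2) or (S3) fails.

This set is a finite union of manifolds of codimension at least two. In the last case this holds because the complex hypersurface $\det N_{i+1,i}=0$ is irreducible, and the normal form provides a point of it at which (S2) and (S3) hold.

By Sard's theorem, for almost every constant matrix $N_0$ in this space, the curve $N+N_0$ avoids that set. It also meets the hypersurfaces $\det N_{i+1,i}=0$ transversally and not at the end points of $\mathcal I$. By Lemma 5.2 the perturbed pair lies in $\mathcal S(\ell)$.

For the remaining assertions, take a pair in $\mathcal S(\ell)$ and apply Proposition 5.4 on a small compact neighborhood of each critical point. On the closure of the rest of $\mathcal I$ we have $c_k=s_k$. These equalities persist within $\mathcal A(\ell)$ by semicontinuity, so by (F3) no further critical points appear.

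**Part C.** If (7) holds, there are no simple critical points, and $\mathcal S(\ell)$ consists of regular pairs with characteristic $\ell$. If $\ell_i=\ell_{i+1}$ for some $i$, a normal form of level $i$ has, by Proposition 5.4, a neighborhood in $\mathcal A(\ell)$ without regular pairs. ∎

Condition (7) says that the nilpotent matrix of the strong SCF has Jordan blocks of every order $1,\dots,\mu$. If only the index and the degree of freedom are to be preserved, the criterion becomes a matter of parity.

**Corollary 7.2.** *Let $1\le\mu\le m-d$. Every almost regular pair with degree of freedom $d$ and index $\mu$ is a limit of almost regular pairs with polynomial coefficients and the same $d$ and $\mu$. All such pairs are limits of regular pairs with the same $d$ and $\mu$ if and only if either $\mu=1$, or $\mu=2$ and $m-d$ is odd.*

*Proof.* Apply Theorem 7.1 to the balanced vector $\ell$ with $\mu$ entries and sum $m-d$. The polynomial approximations can be chosen in the open dense set $\mathcal S(\ell)$, whose members have index $\mu$. A balanced vector is strictly decreasing exactly in the two cases listed. In all other cases a normal form is a counterexample of index $\mu$. ∎

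The device of Example 6.1 works in general.

**Corollary 7.3.** *Append to an almost regular DAE of index $\mu\ge2$ one decoupled chain of each length $1,\dots,\mu-1$. The enlarged DAE is a limit of regular DAEs with index $\mu$ and unchanged degree of freedom.*

*Proof.* The given pair lies in $\mathcal A(\ell)$ for a balanced $\ell$ with $\mu$ entries. The $c_k$ are additive under direct sums, so the enlarged pair lies in the class belonging to the entries $\ell_j+\mu-j$. These are strictly decreasing. ∎

The number $\mu(\mu-1)/2$ of additional unknowns depends neither on the size of the DAE nor on its set of critical points.

## 8 Conclusions

Solvable DAEs with smooth coefficients need not have an SCF, but they are always limits of DAEs that do. Harmless critical points, in contrast, can be structurally stable. Whether such points occur in $\mathcal A(\ell)$ is decided by condition (7), which involves all canonical characteristic values and cannot be read off from the index alone.

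If (7) fails, our results settle the fate of the generic critical points. They do not decide which individual degenerate critical points can be removed. Example 6.3 shows that sign changes of the secondary blocks do not answer that question.

## Appendix: Sequences of functions on short intervals

We use the terms of Section 4.1.

**Lemma A.1.**

1. *A moderate sequence with $\|f_n\|_0\le n^{-C}$ for every $C$ is negligible.*
2. *A moderate scalar sequence is either negligible or invertible after shrinking.*
3. *A bounded vector sequence $v\not\equiv0$ can be written as $v\equiv pu$. Here the $p_n$ are monic scalar polynomials of fixed degree with all roots in $J_n$, the sequence $u$ is bounded, and $\min_{J_n}|u_n|\ge n^{-C}$ for some $C$.*
4. *The bounded scalar sequences modulo the negligible ones form an integral domain whose field of fractions is formally real.*
5. *Let $|J_n|=2/n$, and let $u\not\equiv0$ be bounded. After rescaling $J_n$ to $[0,1]$, the functions $u_n/\|u_n\|_0$ converge along the ultrafilter, with all derivatives, to a nonzero polynomial.*

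*Proof.* (1) Taylor's formula gives

$$\|f'\|_0\le2\delta^{-1}\|f\|_0+\delta\|f''\|_0\qquad\text{for }0<\delta\le|J_n|/2.$$

Taking for $\delta$ a high power of $1/n$ shows that $f'$ satisfies the same hypothesis as $f$. Now iterate.

(2) If $f$ is not negligible, then by (1) there are $C$ and points $t_n$ with $|f_n(t_n)|\ge n^{-C}$. Since $f'$ is moderate, $|f_n|\ge n^{-C}/2$ on an interval whose length is a fixed power of $1/n$. On these intervals $1/f$ is moderate.

(3) If $\min|v_n|\ge n^{-C}$ for some $C$, take $p=1$. Otherwise the values $v_n(\tau_n)$ at minimum points $\tau_n$ are negligible. Then $v\equiv(t-\tau_n)\tilde v$, where

$$\tilde v_n(t)=\int_0^1v_n'\bigl(\tau_n+s(t-\tau_n)\bigr)\,ds$$

is again bounded. Repeat the argument with $\tilde v$. If $j$ such steps are possible, then $\|v_n\|_0=O(n^{-j})$, because $|J_n|\le2/n$. By (1) the process must stop.

(4) By (3), a product of two nonnegligible bounded sequences is congruent to $pu$, where $|u_n|\ge n^{-C}$ and $p_n$ is monic of a fixed degree $j$. Chebyshev's bound gives $\|p_n\|_0\ge(|J_n|/4)^j$, so the product is not negligible. If a sum of squares is negligible, then so is each term by (1). Hence the field of fractions is formally real.

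(5) By (1), $\|u_n\|_0\ge n^{-C}$ for some integer $C$. The $j$-th derivative of the rescaled and normalized function is therefore $O(n^{C-j})$. So this function differs from its Taylor polynomial of degree $C$ by a term that tends to zero with all derivatives. The Taylor polynomials are bounded and hence converge along the ultrafilter. Their limit has maximum norm one. ∎
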